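\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}

\begin{document}
\title{Sharp Growth Rate of the $(\mu+1)$-ES in the Homogeneous Progress Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Growth Rate of the $(\mu+1)$-ES}
\institute{}
\maketitle

\begin{abstract}
In the homogeneous progress model, the fitness of an offspring differs from that of its parent by an independent $\Nc(-\delta,1)$ variable. Lengler and Ravi determined the growth rate $\Rc_\mu$ of the $(\mu+1)$-ES in this model up to a factor $O(\log\log\min\{\mu,e^\delta\})$. We remove this factor and find the leading constant for every population size. As $\delta\to\infty$, uniformly in $\mu\ge1$,
\[
\Rc_\mu=\Big(1+O\Big(\frac{\log\delta}{\delta}\Big)\Big)\,\frac{c_\mu}{\mu}\,\lambda\Big(\frac{\log\mu}{\delta}\Big)\,\Rc_1 .
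\]
Here $c_\mu$ is an explicit constant and $\lambda(L)$ is the largest eigenvalue of the kernel $e^{-L^2(x-y)^2/2}$ on $[0,1]$. The proof rests on a two-sided variational bound that applies to general mutation densities. We also determine the asymptotic growth rate for fixed $\mu$ under evaluation noise of standard deviation $s/\delta$. In this regime we characterise the optimal population size and prove that it exceeds $1$ when $s\ge1.08$.
\end{abstract}

\section{Introduction}

When fitness evaluations are expensive, an Evolution Strategy (ES) may spend its whole budget far from any optimum. Its performance then depends on how quickly it accumulates rare improvements. Following a suggestion of Esteban Real, Lengler and Ravi~\cite{LR} introduced a model for this situation that needs no fitness landscape. An individual has a real \emph{genotype}, and mutation adds an independent variable $Z\sim\Nc(-\delta,1)$ to it. Selection sees only the \emph{phenotype}, which is the genotype plus $\Nc(0,\sigma^2)$ noise. The object of study is the long-run gain per step, $\Rc_\mu$, of the $(\mu+1)$-ES.

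The main result of~\cite{LR} concerns $\sigma=0$. With $m=\min\{\mu,e^\delta\}$, it says that $\mu\Rc_\mu/\Rc_1$ is $O(\log m)$ and $\Omega(\log m/\log\log m)$. Thus the order of the growth rate was left open. Lengler and Ravi put forward the harmonic number $H_\mu$ as a plausible value of this ratio and compared it with simulations. They also asked whether noise can make a population size $\mu>1$ optimal in the long run, and whether that optimum can be described analytically.

We determine the noise-free growth rate up to a factor $1+o(1)$ as $\delta\to\infty$, for all population sizes at once. We also answer both questions about noise when $\sigma$ is of order $1/\delta$, which is the size of a typical improvement.

\subsection{Results and Proof Strategies}

Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of independent exponential variables of mean $1$, and define
\begin{equation}\label{eq:c}
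c_\mu=\Bigg(\E\bigg[\Big(\sum_{i=1}^\mu\frac1{\Gamma_i}\Big)^{-1}\bigg]\Bigg)^{-1}.
\end{equation}
For $L\ge0$, let $\lambda(L)$ be the largest eigenvalue of the integral operator on $L^2[0,1]$ with kernel $e^{-L^2(x-y)^2/2}$. Our main result, Theorem~\ref{thm:main}, states that without noise
\begin{equation}\label{eq:main}
\frac{\mu\Rc_\mu}{\Rc_1}=\Big(1+O\Big(\frac{\log\delta}{\delta}\Big)\Big)\,c_\mu\,\lambda\Big(\frac{\log\mu}{\delta}\Big)
\qquad\text{for all }\mu\ge1,
\end{equation}
where the implicit constant is absolute. As $\delta\to\infty$, this gives three regimes:
\[
\frac{\mu\Rc_\mu}{\Rc_1}\sim
\begin{cases}
c_\mu & \text{if }(\log\mu)/\delta\to0,\\
L\lambda(L)\,\delta & \text{if }(\log\mu)/\delta\to L\in(0,\infty),\\
\sqrt{2\pi}\,\delta & \text{if }(\log\mu)/\delta\to\infty.
\end{cases}
\]
It also follows that $\mu\Rc_\mu/\Rc_1=\Theta(1+\min\{\log\mu,\delta\})$ for all $\delta\ge0$ and $\mu\ge1$ (Corollary~\ref{cor:order}), which closes the gap in~\cite{LR}. The harmonic number is not the correct limit for any fixed $\mu\ge2$, because $c_\mu>H_\mu$. For instance, $c_2=1/(2-2\log2)\approx1.629$. The prediction $H_\mu$ is asymptotically correct if $\mu\to\infty$ and $\log\mu=o(\delta)$.

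\paragraph{Intuition.}
Measure fitness in units of $1/\delta$. The mutation density is then proportional to $e^{-z}e^{-z^2/(2\delta^2)}$. Without the second factor, the population would look like the top $\mu$ points of a Poisson process with intensity $e^{-u}$, which leads to $c_\mu$. Such a population has width about $\log\mu$. Once the width is comparable to $\delta$, the second factor matters and the intensity becomes $e^{-u}h(u)$ for a slowly varying $h$. The offspring must reproduce the shape of the parent population, so $h$ should be an eigenfunction of the Gaussian kernel on an interval of length $\log\mu$.

\paragraph{Upper Bound.}
We prescribe an offspring intensity $q$ that travels at unit speed, and consider the random \emph{reference population} that it generates. We then ask which offspring intensity this population would produce under the true mutation operator. If that intensity is at most $v\cdot q$, then $\mu\Rc_\mu\le v$. Proposition~\ref{prop:sandwich} makes this precise and allows $v$ to be random. No knowledge of the stationary distribution of the ES is needed.

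\paragraph{Lower Bound.}
The same proposition gives a converse inequality, and we apply it to the same $q$. This is why the constants match. The additional work lies in controlling unusual reference populations, which could have very small offspring intensities.

\paragraph{Noise.}
For $\sigma=s/\delta$ and fixed $\mu$, we show that $c_\mu$ is replaced by a constant $c_\mu(s)$, obtained by giving each summand in~\eqref{eq:c} an independent lognormal weight (Theorem~\ref{thm:noise}). For large $\delta$, every optimal population size maximises $c_\mu(s)/\mu$ (Corollary~\ref{cor:opt}). Noisy selection is not monotone, so here we use a drift argument and compactness.

\subsection{Related Work}

The closest work is~\cite{LR}. We take from it the model, the coupling by ranks and the exponential potential in Lemma~\ref{lem:basic}. The picture of a population of width $(\log\mu)/\delta$ also appears there.

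In continuous time, the noise-free process is a branching-selection system of the type studied by Durrett and Remenik~\cite{DR} for symmetric mutations. For a \emph{fixed} mutation law, Brunet and Derrida~\cite{BD} predicted that the speed of such systems approaches its limit with a correction of order $(\log\mu)^{-2}$. Their argument solves a linear problem on an interval of logarithmic length, and our eigenvalue problem is in the same spirit. B\'erard and Gou\'er\'e~\cite{BG} proved the prediction for branching random walks, and Ding and Shi~\cite{DS} proved it for branching L\'evy processes. These results do not cover mutation laws that vary with $\mu$, which is necessary already for the range $\mu\le e^\delta$.

Brunet, Derrida, Mueller and Munier~\cite{BDMM} discovered that the offspring intensity $e^{-z}$ gives an exactly solvable model with Poisson populations. Ding and Shi~\cite[Sect.~4.1]{DS} solved its continuous-time version. The speed they obtain is $c_\mu$, written in an equivalent form, and they show that it equals $\log\mu+\log\log\mu+o(1)$. So the constant $c_\mu$ is theirs. Our contributions are the variational bound, the uniform Gaussian formula~\eqref{eq:main} with its factor $\lambda$, and the results on noise. Noisy selection with non-overlapping generations has been studied in~\cite{CM,DST}.

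\section{Notation and Preliminaries}

Logarithms are natural, $x_+=\max\{x,0\}$, and $H=H_\mu=\sum_{i\le\mu}1/i$. We write $\phi$ for the standard normal density and $\Phi^+$ for its upper tail. The letters $c,C$ denote positive constants that may change from line to line. Before Section~\ref{sec:noise}, these and all implicit constants are absolute.

The $(\mu+1)$-ES starts from a fixed population of size $\mu$. In each step it picks a parent uniformly at random, creates one offspring, and discards an individual of lowest phenotype. Each individual is evaluated once, at birth. If $g^*(t)$ is the genotype of the fittest individual after $t$ steps, then
\[
\Rc_\mu=\liminf_{t\to\infty}\frac{\E[g^*(t)]-g^*(0)}{t}.
\]

Until Section~\ref{sec:noise} there is no noise. A population is then a vector $x$ with $x_1\ge\dots\ge x_\mu$. We write $x\oplus y$ for the sorted vector of the $\mu$ largest numbers among $x_1,\dots,x_\mu,y$. Let $G_t(x)$ be the expectation of $g^*(t)$ when starting from $x$. The following facts are standard; compare~\cite{DR,LR}.

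\begin{lemma}\label{lem:basic}
Let $Z$ be any mutation variable with $\E|Z|<\infty$.
\begin{enumerate}
\item $G_t$ is non-decreasing in each coordinate, and $G_t(x+r)=G_t(x)+r$ for $r\in\R$.
\item For every $x$ we have $G_t(x)/t\to\Rc_\mu=\inf_{t\ge1}G_t(0)/t$. In particular, $\Rc_\mu\le\Rc_1=\E[Z_+]$.
\item $\mu\Rc_\mu$ is non-decreasing in $\mu$, and $\mu\Rc_\mu\le\E[e^{\theta Z}]/\theta$ for all $\theta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operation $\oplus$ is monotone and commutes with translations. Using the same parent ranks and mutations in two runs gives Part~1. Hence
\begin{equation}\label{eq:G}
x_\mu+G_t(0)\le G_t(x)\le x_1+G_t(0).
\end{equation}
The Markov property now yields $G_{t+t'}(0)\le G_t(0)+G_{t'}(0)$. Part~2 follows from Fekete's lemma and $G_1(0)=\E[Z_+]$.

Let $\mu'\le\mu$. The best $\mu'$ individuals dominate a $(\mu'+1)$-ES that moves only when the parent has rank at most $\mu'$. It makes $t\mu'/\mu$ moves in expectation, so Part~2 gives $G_t(0)\ge\Rc_{\mu'}t\mu'/\mu$. Finally, the expectation of $\sum_ie^{\theta x_i}$ grows by at most a factor $1+\E[e^{\theta Z}]/\mu$ per step. By Jensen's inequality, $\theta G_t(0)\le\log\mu+t\,\E[e^{\theta Z}]/\mu$. \qed
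\end{proof}

\subsection{The Gaussian Distribution}

Let $Z\sim\Nc(-\delta,1)$ with $\delta>0$. Multiplying all fitness values by $\delta$ gives a process with growth rate $\delta\Rc_\mu$ and mutation density
\begin{equation}\label{eq:f}
f(z)=\frac{\phi(\delta)}{\delta}\,e^{-z}K(z),\qquad\text{where }K(z)=e^{-z^2/(2\delta^2)}.
\end{equation}
We will estimate the normalised rate
\[
V_\mu=\mu\delta^2\Rc_\mu/\phi(\delta).
\]
Since $V_1=\int_0^\infty ze^{-z}K(z)\,dz$ and $1-z^2/(2\delta^2)\le K(z)\le1$, we have
\begin{equation}\label{eq:V1}
1-3/\delta^2\le V_1\le1 .
\end{equation}

\begin{lemma}\label{lem:lambda}
We have $\lambda(0)=1$, and for $L>0$,
\[
\max\Big\{1-\frac{L^2}{12},\ \frac{\sqrt{2\pi}}{L}-\frac2{L^2}\Big\}\le\lambda(L)\le\min\Big\{1,\frac{\sqrt{2\pi}}L\Big\}.
\]
In particular, $\lambda(L)=\Theta(1/(1+L))$.
\end{lemma}
\begin{proof}
The eigenvalue is at most the largest row integral of the kernel. It is at least the Rayleigh quotient of the constant function, which is $\int_{-1}^1(1-|z|)e^{-L^2z^2/2}dz$. For the first lower bound use $e^{-y}\ge1-y$. For the second, extend the integral to $\R$. \qed
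\end{proof}

For $\mu\ge2$ we abbreviate $\ell=\log\mu$, $\lambda=\lambda(\ell/\delta)$ and $I=[-\ell,0]$. Jentzsch's theorem~\cite{J} states that the largest eigenvalue of a continuous, strictly positive kernel on a compact interval is simple and has a strictly positive eigenfunction. After rescaling, we obtain $\psi>0$ with
\begin{equation}\label{eq:psi}
\int_IK(u-y)\psi(y)\,dy=\ell\lambda\,\psi(u)
\end{equation}
for $u\in I$. We use~\eqref{eq:psi} to define $\psi$ on all of $\R$. By simplicity, $\psi$ is symmetric about $-\ell/2$, and we normalise it so that $\psi(0)=\psi(-\ell)=1$.

\begin{lemma}\label{lem:psi}
On $I$ we have $|(\log\psi)'|\le4/\delta$. If $u$ has distance $z>0$ from $I$, then $e^{-4z/\delta}K(z)\le\psi(u)\le1$.
\end{lemma}
\begin{proof}
Fix $u\in I$, and let $Y$ have density proportional to $K(u-y)\psi(y)$ on $I$. Put $\beta=\E[Y-u]/\delta$. By~\eqref{eq:psi} and Jensen's inequality, for every $z\in\R$,
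\begin{equation}\label{eq:jensen}
\psi(u+z)/\psi(u)=K(z)\,\E\big[e^{z(Y-u)/\delta^2}\big]\ge K(z)e^{\beta z/\delta}.
\end{equation}
The equality shows that $(\log\psi)'(u)=\beta/\delta$. Suppose that $\beta>4$. Then $u+\delta<\E[Y]\le0$, so $[u,u+\delta]\subseteq I$. Lemma~\ref{lem:lambda}, \eqref{eq:psi} and~\eqref{eq:jensen} give
\[
\sqrt{2\pi}\,\delta\ge\ell\lambda\ge\int_0^\delta K(z)^2e^{4z/\delta}dz\ge\frac{e^4-1}{4e}\,\delta>4\delta,
\]
a contradiction. By symmetry, $|\beta|\le4$. The lower bound outside $I$ is~\eqref{eq:jensen} at the nearest endpoint. The upper bound holds because $K(u-y)$ decreases for each $y\in I$ as $u$ moves away from $I$. \qed
\end{proof}

\subsection{Sums of Exponential Variables}

We use the random variables
\[
S=\sum_{i\le\mu}\frac1{\Gamma_i},\quad
M=\sup_{i\ge1}\frac{\Gamma_i}i,\quad
\rho=\sup_{i\ge1}\Big|\log\frac{\Gamma_i}i\Big|,\quad
B=\sum_{i\ge2}\Big|\frac1{\Gamma_i}-\frac1i\Big|.
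\]
Note that $\E[1/S]=1/c_\mu$ and $1/S\le M/H$.

By the Chernoff bound, $(xe^{1-x})^i$ bounds $\Pr[\Gamma_i\ge xi]$ for $x\ge1$ and $\Pr[\Gamma_i\le xi]$ for $x\le1$. Summing over $i$ shows that $M$ and $\rho$ have finite moments of all orders, and that
\begin{equation}\label{eq:chernoff}
\Pr\big[\exists i\ge j:\ |\log(\Gamma_i/i)|>r\big]\le4e^{(1-r)j}\qquad(r\ge2,\ j\ge1).
\end{equation}
For $i\ge3$, the inverse moments of the Gamma distribution give
\[
\E\Big[\Big(\frac1{\Gamma_i}-\frac1i\Big)^2\Big]=\frac{i+2}{i^2(i-1)(i-2)}=O(i^{-3}).
\]
Also $\E[\Gamma_2^{-3/2}]<\infty$. Hence $\E[B^{3/2}]<\infty$ by Minkowski's inequality, and $\E[MB]<\infty$ by H\"older's inequality.

The expansion in the next lemma is a weaker form of the one in~\cite{DS}. We include a short proof.

\begin{lemma}\label{lem:c}
We have $c_1=1$, $c_2=1/(2-2\log2)$ and $c_\mu=H+\log H+O(1)$. Moreover, $c_\mu>H$ for $\mu\ge2$.
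\end{lemma}
\begin{proof}
The value of $c_1$ is immediate. For $\mu=2$ we have $1/S=\Gamma_2Y/(1+Y)$, where $Y=\Gamma_1/\Gamma_2$ is uniform on $[0,1]$ and independent of $\Gamma_2$. This gives $c_2$.

Since $|S-H-1/\Gamma_1|\le B+1$, the variables $1/S$ and $1/(H+1/\Gamma_1)$ differ by at most $M(B+1)/H^2$. Thus
\[
\frac1{c_\mu}=\frac1H\Big(1-\int_0^\infty\frac{e^{-y}\,dy}{1+Hy}\Big)+O(H^{-2})=\frac1H-\frac{\log H+O(1)}{H^2},
\]
which proves the expansion. By Cauchy--Schwarz, $H^2/S\le\sum_{i\le\mu}\Gamma_i/i^2$, and this is almost surely strict for $\mu\ge2$. The right-hand side has expectation $H$. \qed
\end{proof}

For $\mu\ge2$, let $\nu$ be the probability measure with mass $1/(S\Gamma_i)$ at $\log\Gamma_i$ for each $i\le\mu$. Let $\kappa\le1$ be the supremum distance between its distribution function and that of the uniform distribution on $[0,\ell]$.

\begin{lemma}\label{lem:disc}
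$\E[M\ell\kappa]=O(\log(2+\ell))$.
\end{lemma}
\begin{proof}
Put $m(b)=\sum_{i\le\mu}\Gamma_i^{-1}\ind{\log\Gamma_i\le b}$ and $m_0(b)=\min\{b_+,\ell\}$, and let $\Delta=\sup_b|m(b)-m_0(b)|$. The function $\sum_{i\le\mu}i^{-1}\ind{\log i\le b}$ is within $1$ of the $1$-Lipschitz function $m_0$. Moving its jumps from $\log i$ to $\log\Gamma_i$ increases this bound by at most $\rho$. Changing the jump sizes to $1/\Gamma_i$ adds at most $1/\Gamma_1+1+B$. Hence $\Delta\le1/\Gamma_1+B+\rho+2$.

As $m\le S$ and $|S-\ell|\le\Delta$, we have $|m/S-m_0/\ell|\le2\Delta/\ell$. Therefore
\[
\ell\kappa\le\min\{\ell,2/\Gamma_1\}+2(B+\rho+2).
\]
The second term contributes $O(1)$ to $\E[M\ell\kappa]$. For the first, note that $M\le\Gamma_1+M'$, where $M'=\sup_i(\Gamma_i-\Gamma_1)/i\le M$ is independent of $\Gamma_1$. So its contribution is at most $2+\E[M]\,\E[\min\{\ell,2/\Gamma_1\}]=O(\log(2+\ell))$. \qed
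\end{proof}

\section{Reference Populations}

We first treat a general mutation variable $Z$ with $\E|Z|<\infty$ and a positive continuous density $f$. The offspring of a population $x$ has density $F_x/\mu$, where
\[
F_x(u)=\sum_{i\le\mu}f(u-x_i).
\]
A \emph{profile} is a continuous function $q:\R\to(0,\infty)$ with $\int_0^\infty u^2q(u)\,du<\infty$. For a profile $q$, the function
\[
N(u)=\int_u^\infty(y-u)q(y)\,dy
\]
is a decreasing bijection from $\R$ to $(0,\infty)$. The \emph{reference population} $U$ is defined by $U_i=N^{-1}(\Gamma_i)$ for $i\le\mu$. It consists of the top $\mu$ points of a Poisson process that has, on average, $N(u)$ points above $u$.

The next result is analogous to the Collatz--Wielandt bounds on the largest eigenvalue of a positive matrix, with $q$ in the role of the test vector.

\begin{proposition}\label{prop:sandwich}
For every profile $q$,
\begin{equation}\label{eq:up}
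\mu\Rc_\mu\,\E\Big[\inf_{u>U_\mu}\frac{q(u)}{F_U(u)}\Big]\le1 .
\end{equation}
For every random variable $Y\ge U_\mu$, with the convention $\sup\emptyset=0$,
\begin{equation}\label{eq:low}
\mu\Rc_\mu\,\E\Big[\sup_{U_\mu<u\le Y}\frac{q(u)}{F_U(u)}\Big]\ge1-\E\int_Y^\infty(u-U_\mu)q(u)\,du .
\end{equation}
\end{proposition}
\begin{proof}
Fix $n\ge1$. Put $G=\frac1n\sum_{t=0}^{n-1}G_t$ and $D(x,u)=G(x\oplus u)-G(x)$. Coordinatewise, $x\le x\oplus u\le x+(u-x_\mu)_+$. So Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:D}
0\le D(x,u)\le(u-x_\mu)_+ .
\end{equation}
We integrate $D$ first against $F_x$ and then against $q$.

Conditioning on the first step of the ES, we find
\[
G_{t+1}(x)-G_t(x)=\frac1\mu\int\big(G_t(x\oplus u)-G_t(x)\big)F_x(u)\,du.
\]
Summing over $t<n$ yields
\begin{equation}\label{eq:id1}
\int D(x,u)F_x(u)\,du=\frac\mu n\big(G_n(x)-x_1\big)=:v_n(x).
\end{equation}
By Lemma~\ref{lem:basic} and~\eqref{eq:G}, $v_n(x)\to\mu\Rc_\mu$ and $0\le v_n(x)\le v_n(0)$ for all $x$.

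Next, we claim that
\begin{equation}\label{eq:id2}
\E\int D(U,u)q(u)\,du=1 .
\end{equation}
Let $\Pi$ be a Poisson process of points $(r,y)\in\R^2$ with intensity $q(y-r)\,dr\,dy$. We call $r$ the time and $y$ the height of a point. Let $X(r)$ be the vector of the $\mu$ largest heights of points before time $r$. The mean number of such points above $u$ is $N(u-r)$, so $X(r)$ is distributed as $U+r$.

We have $\Pr[U_1>u]\le N(u)$, which is integrable at $+\infty$. Also $\Pr[U_\mu<u]\le\E[\Gamma_\mu^2]/N(u)^2$, and $N$ grows at least linearly at $-\infty$. By~\eqref{eq:G}, $G(U)$ is therefore integrable, and $\E[G(X(1))-G(X(0))]=1$.

Almost surely $X$ changes only finitely often in $[0,1]$, by one point at a time. Thus $G(X(1))-G(X(0))$ is the sum of $D(X(r),y)$ over all $(r,y)\in\Pi$ with $0\le r<1$. The Mecke equation~\cite[Theorem~4.1]{LP} states that for measurable $\gamma\ge0$, the expectation of $\sum_{z\in\Pi}\gamma(z,\Pi\setminus\{z\})$ is the integral of $\E[\gamma(z,\Pi)]$ against the intensity. It gives
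\[
1=\int_0^1\!\int\E[D(U+r,y)]\,q(y-r)\,dy\,dr.
\]
This is~\eqref{eq:id2}, since $D(U+r,y)=D(U,y-r)$.

Now $D(U,u)=0$ for $u\le U_\mu$. Hence~\eqref{eq:id1} and~\eqref{eq:id2} imply
\[
1\ge\E\Big[v_n(U)\inf_{u>U_\mu}\frac{q(u)}{F_U(u)}\Big],
\]
and Fatou's lemma proves~\eqref{eq:up}. For~\eqref{eq:low}, split the integral in~\eqref{eq:id2} at $Y$. The part below $Y$ is at most $v_n(0)\sup_{U_\mu<u\le Y}q(u)/F_U(u)$. Bound the part above $Y$ by~\eqref{eq:D}, and let $n\to\infty$. \qed
\end{proof}

\subsection{A Profile for Gaussian Mutations}\label{sec:profile}

We return to the density~\eqref{eq:f}. Assume that $\delta$ exceeds a sufficiently large absolute constant and that $2\le\mu\le e^{\delta^2}$. Set
\[
q(u)=e^{-u}h(u),\qquad\text{where $h=\psi$ on $I$ and $h=1$ outside $I$.}
\]
By Lemma~\ref{lem:psi}, $\log h$ is $(4/\delta)$-Lipschitz. We have $N(u)=\int_0^\infty yq(u+y)\,dy$ and $-N'(u)=\int_0^\infty q(u+y)\,dy$. Hence, uniformly in $u$,
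\begin{equation}\label{eq:N}
N(u)=(1+O(1/\delta))\,q(u),\qquad -N'(u)=(1+O(1/\delta))\,q(u).
\end{equation}
It is convenient to parametrise fitness by the logarithm of the expected rank. Let $w(a)=N^{-1}(e^a)$, so that $U_i=w(\log\Gamma_i)$. From~\eqref{eq:N} and the definition of $h$,
\begin{equation}\label{eq:w}
w'=-1+O(1/\delta),\qquad w(\ell)=-\ell+O(1/\delta),\qquad w(a)=-a\ \text{ for }a\le0 .
\end{equation}
Define
\[
k(a,b)=K(w(a)-w(b))\frac{h(w(b))}{h(w(a))},\qquad T(a)=\sum_{i\le\mu}\frac{k(a,\log\Gamma_i)}{\Gamma_i}.
\]
By~\eqref{eq:N}, $e^{U_i}=(1+O(1/\delta))h(U_i)/\Gamma_i$. Inserting this into~\eqref{eq:f} gives, for all $a\in\R$ and with a deterministic error bound,
\begin{equation}\label{eq:FT}
\frac{F_U(w(a))}{q(w(a))}=(1+O(1/\delta))\,\frac{\phi(\delta)}\delta\,T(a).
\end{equation}
With $z=|w(a)-w(b)|/\delta$, the Lipschitz property of $\log h$ also gives
\begin{equation}\label{eq:k}
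e^{-4z-z^2/2}\le k(a,b)\le e^{4z-z^2/2},\qquad
|\partial_bk(a,b)|\le\frac{|w'(b)|}{\delta}(z+4)e^{4z-z^2/2},
\end{equation}
where the last bound holds for almost every $b$.

Put $A=4\log\delta$ and $J=[-A,\ell+A]$. The point of our choice of $h$ is that $T$ is nearly constant on $J$.

\begin{lemma}\label{lem:flat}
There is a random variable $\eta\ge0$ with $\E[M\eta]=O(\log\delta/\delta)$ such that, whenever $\eta<1$, we have $\log\Gamma_i\in J$ for all $i\le\mu$ and
\[
|T(a)-\lambda S|\le\eta\lambda S\qquad\text{for all }a\in J.
\]
\end{lemma}
\begin{proof}
Let $a\in J$ and $u=w(a)$. By~\eqref{eq:w}, $u$ is within $O(A)$ of $I$. So Lemma~\ref{lem:psi} gives $\psi(u)/h(u)=1+O(A/\delta)$. Substituting $y=w(b)$, we get
\[
\int_0^\ell k(a,b)\,db=(1+O(1/\delta))\int_{w(\ell)}^0K(u-y)\frac{h(y)}{h(u)}\,dy .
\]
The integrand is bounded by~\eqref{eq:k}, so replacing $w(\ell)$ by $-\ell$ changes the integral by $O(1/\delta)$. By~\eqref{eq:psi}, the new integral is $\ell\lambda\psi(u)/h(u)$. Since $\ell\lambda\ge c$ by Lemma~\ref{lem:lambda}, we conclude that
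\begin{equation}\label{eq:mean}
\frac1\ell\int_0^\ell k(a,b)\,db=(1+O(A/\delta))\,\lambda .
\end{equation}

Suppose now that $\rho\le A$. Then $\log\Gamma_i\in J$ for all $i\le\mu$, so $\nu$ is supported on $J$. We have $T(a)/S=\int k(a,b)\,\nu(db)$. Integration by parts and~\eqref{eq:k} give
\[
\Big|\frac{T(a)}S-\frac1\ell\int_0^\ell k(a,b)\,db\Big|
\le\kappa\int_J|\partial_bk(a,b)|\,db\le C\kappa\min\Big\{1,\frac{\ell+2A}\delta\Big\}.
\]
The minimum is at most $C\lambda(\ell+2A)/\delta$. Indeed, $\lambda\ge c$ if $\ell\le\delta$, and $\lambda\ell/\delta\ge c$ otherwise. By~\eqref{eq:mean} and $\kappa\le1$, we may thus take
\[
\eta=C\,\frac{A+\ell\kappa}\delta+\ind{\rho>A}.
\]
By Cauchy--Schwarz and~\eqref{eq:chernoff}, $\E[M\ind{\rho>A}]=O(\delta^{-2})$. Lemma~\ref{lem:disc} and $\ell\le\delta^2$ now give the bound on $\E[M\eta]$. \qed
\end{proof}

\section{Upper Bound}

The simplest profile already gives a bound without any error term.

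\begin{proposition}\label{prop:explicit}
Let $Z\sim\Nc(-\delta,1)$. For all $\delta>0$ and $\mu\ge1$ we have $V_\mu\le\min\{c_\mu,\sqrt{2\pi}\,\delta\}$.
\end{proposition}
\begin{proof}
For $q(u)=e^{-u}$ we have $e^{U_i}=1/\Gamma_i$. Since $K\le1$, we get $F_U/q\le S\phi(\delta)/\delta$. Applying~\eqref{eq:up} to the rescaled process, whose growth rate is $\delta\Rc_\mu$, gives $V_\mu\le c_\mu$. The second bound is Part~3 of Lemma~\ref{lem:basic} with $\theta=\delta$, as in~\cite{LR}. \qed
\end{proof}

\begin{theorem}\label{thm:up}
Let $Z\sim\Nc(-\delta,1)$ with $\delta$ sufficiently large, and let $2\le\mu\le e^{\delta^2}$. Then $V_\mu\le(1+O(\log\delta/\delta))\,c_\mu\lambda$.
\end{theorem}
\begin{proof}
Use the profile of Section~\ref{sec:profile}. The range $u>U_\mu$ corresponds to $a<\log\Gamma_\mu$. Suppose that $\eta<1$. Then $T(a)\le(1+\eta)\lambda S$ on $J$, and $\log\Gamma_\mu\in J$. For $a<-A$ we have $w(a)>A\ge U_1$ and $h(w(a))=1$, so $T(a)\le T(-A)$. It follows that
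\[
\inf_{a<\log\Gamma_\mu}\frac1{T(a)}\ge\frac{1-\eta}{\lambda S}\ge\frac1{\lambda S}-\frac{M\eta}{\lambda H}.
\]
This also holds, trivially, when $\eta\ge1$. Since $c_\mu=O(H)$, Lemma~\ref{lem:flat} shows that the right-hand side has expectation $(1-O(\log\delta/\delta))/(c_\mu\lambda)$. Now apply~\eqref{eq:up} and~\eqref{eq:FT}. \qed
\end{proof}

\section{Lower Bound}

We keep the setting of Section~\ref{sec:profile}. To apply~\eqref{eq:low}, we need to control $1/T$ even when $\eta$ is large. Let $j=\lceil\ell\rceil\le\mu$, and let $\mathcal A$ be the event that $|\log(\Gamma_i/i)|\le A$ for all $i\ge j$. Leaving out the first $j-1$ indices makes the failure probability much smaller than $1/\mu$, at the cost of only a constant factor in $T$.

\begin{lemma}\label{lem:crude}
On $\mathcal A$ we have $T(a)\ge c\lambda H/M$ for all $a\in J$.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the set of indices $j\le i\le\mu$ with $|\log i-a|\le\delta$. For these, $|w(a)-w(\log\Gamma_i)|\le2(\delta+A)\le4\delta$. By~\eqref{eq:k} and $\Gamma_i\le Mi$,
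\[
T(a)\ge\frac cM\sum_{i\in\mathcal I}\frac1i .
\]
If $\ell\le\delta/2$, then $\mathcal I=\{j,\dots,\mu\}$, and the sum is at least $\log((\mu+1)/j)\ge cH\ge c\lambda H$.

Let $\ell>\delta/2$. Since $\log j\le A$, the interval $[\log j,\ell]$ has length at least $\delta/4$ and distance at most $2A\le\delta/2$ from $a$. Its intersection with $[a-\delta,a+\delta]$ therefore has length at least $\delta/4$, and the sum is at least $\delta/4-1$. This suffices, because $\lambda H\le1+\sqrt{2\pi}\,\delta$ by Lemma~\ref{lem:lambda}. \qed
\end{proof}

\begin{theorem}\label{thm:low}
Let $Z\sim\Nc(-\delta,1)$ with $\delta$ sufficiently large, and let $2\le\mu\le e^{\delta^2}$. Then $V_\mu\ge(1-O(\log\delta/\delta))\,c_\mu\lambda$.
\end{theorem}
\begin{proof}
On $\mathcal A$ we have $\log\Gamma_\mu\in J$, so $-2(\ell+A)\le U_\mu\le A$. We apply~\eqref{eq:low} with $Y=A$ on $\mathcal A$ and $Y=U_\mu$ otherwise.

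First consider the integral on the right of~\eqref{eq:low}. On $\mathcal A$ it equals $(A+1-U_\mu)e^{-A}=O(\delta^{-2})$. Outside $\mathcal A$ it equals $N(U_\mu)=\Gamma_\mu$. By Cauchy--Schwarz, \eqref{eq:chernoff} and $\mu\le e^j$,
\[
\E[\Gamma_\mu\ind{\neg\mathcal A}]\le\sqrt2\,\mu\cdot2e^{(1-A)j/2}\le3e^{(3-A)j/2}=O(\delta^{-2}).
\]
Together with~\eqref{eq:FT}, this gives
\begin{equation}\label{eq:lowT}
V_\mu\,\E\Big[\ind{\mathcal A}\sup_{a\in J}\frac1{T(a)}\Big]\ge1-O(1/\delta).
\end{equation}
On $\mathcal A$ we have
\[
\sup_{a\in J}\frac1{T(a)}\le\frac1{\lambda S}+\frac{CM\eta}{\lambda H}.
\]
For $\eta\le1/2$ this follows from Lemma~\ref{lem:flat} and $1/S\le M/H$. For $\eta>1/2$ it follows from Lemma~\ref{lem:crude}. Hence the expectation in~\eqref{eq:lowT} is at most $(1+O(\log\delta/\delta))/(c_\mu\lambda)$. \qed
\end{proof}

We can now combine the two bounds and remove the restriction on $\mu$.

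\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $\delta_0$ such that the following holds. Let $Z\sim\Nc(-\delta,1)$ with $\delta\ge\delta_0$. Then for every $\mu\ge1$, the noise-free growth rate satisfies
\[
\left|\frac{\mu\Rc_\mu}{c_\mu\,\lambda((\log\mu)/\delta)\,\Rc_1}-1\right|\le\frac{C\log\delta}\delta .
\]
\end{theorem}
\begin{proof}
The case $\mu=1$ is trivial. By~\eqref{eq:V1}, $\mu\Rc_\mu/\Rc_1=(1+O(\delta^{-2}))V_\mu$. So Theorems~\ref{thm:up} and~\ref{thm:low} cover $2\le\mu\le\mu':=\lfloor e^{\delta^2}\rfloor$. For all $\mu\ge\mu'$, Lemmas~\ref{lem:lambda} and~\ref{lem:c} give
\[
c_\mu\lambda((\log\mu)/\delta)=(1+O(1/\delta))\sqrt{2\pi}\,\delta .
\]
In particular, $V_{\mu'}\ge(1-O(\log\delta/\delta))\sqrt{2\pi}\,\delta$. By Lemma~\ref{lem:basic} and Proposition~\ref{prop:explicit}, $V_{\mu'}\le V_\mu\le\sqrt{2\pi}\,\delta$ for $\mu\ge\mu'$, which finishes the proof. \qed
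\end{proof}

\begin{corollary}\label{cor:order}
For all $\delta\ge0$ and $\mu\ge1$, with absolute implicit constants,
\[
\Rc_\mu=\Theta\Big(\frac{1+\min\{\log\mu,\delta\}}{\mu}\,\Rc_1\Big).
\]
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:lambda} and~\ref{lem:c}, $c_\mu\lambda=\Theta((1+\ell)/(1+\ell/\delta))$. So Theorem~\ref{thm:main} gives the claim for $\delta$ above some constant. For smaller $\delta$ we have $\Rc_1\ge c$, and Lemma~\ref{lem:basic} with $\theta=1$ gives $\Rc_1\le\mu\Rc_\mu\le\sqrt e$. \qed
\end{proof}

\section{Impact of Evaluation Noise}\label{sec:noise}

Write $\Rc_\mu(\delta,\sigma)$ for the growth rate under $\Nc(0,\sigma^2)$ noise. We fix $\mu\ge1$ and $s>0$, set $\sigma=s/\delta$, and let $\delta\to\infty$. Constants may now depend on $\mu$ and $s$. Let $W_i=e^{s\zeta_i-s^2/2}$, where the $\zeta_i$ are standard normal and independent of each other and of the $\Gamma_i$. Define
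\[
c_\mu(s)=\Bigg(\E\bigg[\Big(\sum_{i=1}^\mu\frac{W_i}{\Gamma_i}\Big)^{-1}\bigg]\Bigg)^{-1}.
\]

We again multiply all fitness values by $\delta$, and we measure them from the lowest phenotype. A \emph{state} $x$ consists of phenotypes $p_1\ge\dots\ge p_\mu=0$ and noise terms $m_1,\dots,m_\mu$. The genotypes are $g_i=p_i-m_i$, and $\bar p$ is the mean phenotype. Almost surely ties occur only among initial individuals, and we break them in a fixed order.

Put $\tau=\sqrt{\delta^2+s^2}$. With independent standard normal $\zeta,\zeta'$, an offspring of parent $j$ has phenotype and noise
\[
p'=g_j-\delta^2+\tau\zeta,\qquad m'=(s^2\zeta+s\delta\zeta')/\tau .
\]
It is accepted if $p'>0$, that is, if $\zeta>a_j:=(\delta^2-g_j)/\tau$. In that case the mean phenotype rises by exactly $p'/\mu$ before we recentre. Let $\alpha(x)=\frac1\mu\sum_j\Phi^+(a_j)$ be the acceptance probability, and let $P_\delta$ be the transition kernel conditioned on acceptance. The progress and the normalised waiting time per acceptance are
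\[
\omega_\delta(x)=\E[p'\mid x,\text{ acceptance}],\qquad\chi_\delta(x)=\frac{\phi(\delta)}{\delta\,\alpha(x)} .
\]

States with large noise terms can trap the process for a long time. We control them through the potential
\[
\Psi(x)=\sum_{i\le\mu}\exp\big((p_i-\bar p)/5+\beta m_i^2\big),
\]
where $\beta>0$ is a sufficiently small constant. Since $\Psi\ge e^{p_1/(5\mu)}$ and $\Psi\ge e^{\beta m_i^2-p_1/5}$, we have
\begin{equation}\label{eq:coercive}
p_1+\max_im_i^2\le C\log\Psi .
\end{equation}

\begin{lemma}\label{lem:drift}
For all sufficiently large $\delta$, in every state,
\[
P_\delta\Psi-\Psi\le C-\sqrt\Psi,\qquad\omega_\delta\le C\Psi^{1/4},\qquad\chi_\delta\le C\Psi^{1/4}.
\]
\end{lemma}
\begin{proof}
We use two bounds valid for $b,y\ge0$. The first is $\Phi^+(b+y)\le e^{-by-y^2/2}\Phi^+(b)$, which follows by shifting the integral. The second is the Mills ratio bound $\phi(b)/\Phi^+(b)\le b+1$~\cite{Bi}. As $a_1\le\delta+|m_1|/\delta$, the latter gives
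\[
\chi_\delta\le C(1+|m_1|)\,e^{|m_1|+m_1^2/(2\delta^2)},
\]
which is at most $C\Psi^{1/4}$ by~\eqref{eq:coercive}.

For the rest, condition on acceptance and on the parent $j$, so that $\zeta$ is conditioned to exceed $a=a_j$. Put $r=(-g_j)_+\le|m_j|$, and note that $a_+/\tau\le1+r/\delta^2$. The variable $X=\tau(\zeta-\max\{a,\tau/2\})_+$ satisfies $\Pr[X>y]\le e^{-y/2}$, and for large $\delta$,
\[
p'\le(g_j-\delta^2/4)_++X .
\]
With~\eqref{eq:coercive}, this proves the bound on $\omega_\delta$.

Next, $\Pr[|\zeta|>a_++y]\le2e^{-y^2/2}$ and
\[
|m'|\le s^2(1+r/\delta^2)+s^2(|\zeta|-a_+)_++s|\zeta'| .
\]
If $\beta$ is small enough in terms of $s$, it follows that $\E[e^{2\beta m'^2}]\le Ce^{Cr^2/\delta^4}$. Also $\E[e^{2X/5}]\le5$. By Cauchy--Schwarz, the offspring's term in the new potential has expectation at most
\begin{equation}\label{eq:new}
C\exp\Big(\frac{(g_j-\delta^2/4)_+-\bar p}5+\frac{Cr^2}{\delta^4}\Big).
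\end{equation}

The terms of the surviving individuals are multiplied by $e^{-p'/(5\mu)}$. The density of $p'=\tau(\zeta-a)$ is at most $(a_++1)/\tau\le2+r$. So $p'\ge1/(4+2r)$ with probability at least $1/2$, and $\E[e^{-p'/(5\mu)}]\le1-c/(1+r)$.

If $g_j\le\delta^2/4$, then by~\eqref{eq:coercive} and~\eqref{eq:new} the expected change of $\Psi$ is at most $C\Psi^{1/4}-c\Psi/(1+\log\Psi)$. If $g_j>\delta^2/4$, then $r=0$. Using $e^{-m_j/5}\le Ce^{\beta m_j^2}$ in~\eqref{eq:new}, the expected change is then at most $(Ce^{-\delta^2/20}-c)\Psi$. For large $\delta$, both bounds are at most $C-\sqrt\Psi$. \qed
\end{proof}

Let $P_\infty$ be the kernel in which the accepted offspring has independent $p'\sim\mathrm{Exp}(1)$ and $m'\sim\Nc(s^2,s^2)$, whatever the state.

\begin{lemma}\label{lem:invariant}
Under any invariant distribution of $P_\infty$, the vector $(e^{-p_i})_{i\le\mu}$ is distributed as $(\Gamma_i/\Gamma_\mu)_{i\le\mu}$, and the $m_i$ are independent $\Nc(s^2,s^2)$ variables, independent of the phenotypes.
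\end{lemma}
\begin{proof}
Run the chain from any state without recentring. After each step, reveal only the identity and phenotype of the lowest individual. We claim that, given this information, the other non-initial individuals exceed the lowest phenotype by independent $\mathrm{Exp}(1)$ amounts. Indeed, a step replaces the lowest individual by one more individual of this kind, and revealing the new minimum preserves the property by memorylessness. The noise terms of non-initial individuals are independent of all phenotypes.

In any $\mu$ consecutive steps, the lowest phenotype rises by at least the smallest of the $\mu$ values of $p'$. So almost surely all initial individuals eventually disappear, and the revealed information determines when they have. From then on the conditional law of the state is the stated one, since $(\Gamma_i/\Gamma_\mu)_{i<\mu}$ are the order statistics of $\mu-1$ uniform variables. Thus the chain converges to this law from every state. \qed
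\end{proof}

\begin{theorem}\label{thm:noise}
For all fixed $\mu\ge1$ and $s>0$,
\[
\lim_{\delta\to\infty}\frac{\Rc_\mu(\delta,s/\delta)}{\Rc_1(\delta,0)}=\frac{c_\mu(s)}\mu .
\]
\end{theorem}
\begin{proof}
First note that
\begin{equation}\label{eq:dom}
\Rc_\mu(\delta,\sigma)\le\Rc_\mu(\delta,0).
\end{equation}
To see this, couple the two processes by genotype ranks, and use that keeping the $\mu$ best genotypes dominates keeping any $\mu$ of them.

Fix a large $\delta$, and let $x_t$ be the state after $t$ steps. The expected number of acceptances, $n_t=\sum_{i<t}\E[\alpha(x_i)]$, tends to infinity because $\alpha>0$. Define a probability measure $\pi_t$ on states by
\[
\pi_t(\gamma)=\frac1{n_t}\sum_{i<t}\E[\alpha(x_i)\gamma(x_i)].
\]
For bounded $\gamma$, and by Lemma~\ref{lem:drift} also for $\gamma=\Psi$, telescoping gives
\begin{equation}\label{eq:tele}
\E[\gamma(x_t)]-\gamma(x_0)=n_t\,\pi_t(P_\delta\gamma-\gamma).
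\end{equation}
In particular, $\E[\Psi(x_t)]\le\Psi(x_0)+Ct$ and $\pi_t(\sqrt\Psi)\le C+\Psi(x_0)/n_t$. By~\eqref{eq:coercive} and Jensen's inequality, $\E[\max_i|g_i-\bar p|]=o(t)$ at time $t$. So the growth rate equals that of the mean phenotype, whose expected gain in $t$ steps is $n_t\pi_t(\omega_\delta)/\mu$. Since $t=n_t\pi_t(1/\alpha)$, we obtain
\begin{equation}\label{eq:ratio}
\frac{\mu\delta^2\,\Rc_\mu(\delta,s/\delta)}{\phi(\delta)}=\liminf_{t\to\infty}\frac{\pi_t(\omega_\delta)}{\pi_t(\chi_\delta)} .
\end{equation}
This quantity is finite by~\eqref{eq:dom}.

Take any sequence $\delta_k\to\infty$. For each $k$, choose $t$ such that $n_t\ge k\Psi(x_0)$ and the ratio in~\eqref{eq:ratio} is within $1/k$ of its lower limit. Call the resulting measure $\pi^{(k)}$. Then $\pi^{(k)}(\sqrt\Psi)\le C$, so by~\eqref{eq:coercive} a subsequence converges weakly to a probability measure $\pi$.

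By~\eqref{eq:f}, the joint density of $(p',m')$ given acceptance is
\[
\frac{\chi_\delta(x)}\mu\sum_{j\le\mu}e^{g_j}K(p'-m'-g_j)\cdot e^{-p'}\cdot e^{m'}\frac{\phi(m'/s)}s\qquad(p'>0).
\]
The last factor, $e^{m'}\phi(m'/s)/s$, is $e^{s^2/2}$ times the $\Nc(s^2,s^2)$ density. Moreover, $K$ increases to $1$ as $\delta\to\infty$. Dominated convergence now shows that, uniformly on compact sets of states,
\[
\chi_\delta\to\chi_\infty:=\frac{\mu}{\sum_je^{p_j}e^{s^2/2-m_j}},\qquad\omega_\delta\to1,
\]
and $P_\delta(x,\cdot)\to P_\infty(x,\cdot)$ in total variation.

Let $\gamma$ be bounded and continuous. Then so is $P_\infty\gamma$, because the offspring almost surely ties with no individual. By~\eqref{eq:tele}, $|\pi^{(k)}(P_{\delta_k}\gamma-\gamma)|\le2\|\gamma\|_\infty/k$. Passing to the limit shows that $\pi$ is invariant for $P_\infty$.

By Lemma~\ref{lem:drift}, the second moments of $\omega_{\delta_k}$ and $\chi_{\delta_k}$ under $\pi^{(k)}$ are bounded. Hence~\eqref{eq:ratio} tends to $1/\pi(\chi_\infty)$ along the subsequence. By Lemma~\ref{lem:invariant}, the variables $e^{s^2/2-m_j}$ are distributed as the $W_j$ under $\pi$, and
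\[
\pi(\chi_\infty)=\mu\,\E\bigg[\Big(\sum_{j\le\mu}W_j\frac{\Gamma_\mu}{\Gamma_j}\Big)^{-1}\bigg]=\frac1{c_\mu(s)} .
\]
The last step uses that $\Gamma_\mu$ has mean $\mu$ and is independent of the ratios $\Gamma_\mu/\Gamma_j$. As the sequence $\delta_k$ was arbitrary, \eqref{eq:V1} completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:opt}
Fix $s>0$. For all sufficiently large $\delta$, the rate $\Rc_\mu(\delta,s/\delta)$ attains its maximum over $\mu\ge1$, and every maximiser also maximises $c_\mu(s)/\mu$. If $s\ge1.08$, then $\mu=1$ is not a maximiser. Moreover, the smallest maximiser of $c_\mu(s)/\mu$ tends to infinity as $s\to\infty$.
\end{corollary}
\begin{proof}
By~\eqref{eq:dom}, \eqref{eq:V1} and Proposition~\ref{prop:explicit}, the ratio in Theorem~\ref{thm:noise} is at most $2c_\mu/\mu$ for all $\mu$ and all $\delta\ge3$. This bound tends to $0$ as $\mu\to\infty$, while for $\mu=1$ the ratio tends to $c_1(s)=e^{-s^2}>0$. So only a fixed finite set of population sizes competes, and the first claim follows from Theorem~\ref{thm:noise}.

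The AM--GM inequality and $\E[W_i^{-1/\mu}]=e^{s^2/(2\mu)+s^2/(2\mu^2)}$ give
\[
\frac{c_\mu(s)}\mu\ge\frac{e^{-(1+1/\mu)s^2/2}}{\E[(\Gamma_1\cdots\Gamma_\mu)^{1/\mu}]} .
\]
For $\mu=2$ the denominator is $4/3$. Hence $c_2(s)/2>c_1(s)$ whenever $s^2>4\log(4/3)$, which holds for $s\ge1.08$.

In the other direction, restrict the expectation defining $c_\mu(s)$ to the event that $\zeta_i\le-s/\mu$ for all $i\le\mu$. This gives $1/c_\mu(s)\ge\Phi^+(s/\mu)^\mu e^{s^2/2+s^2/\mu}/c_\mu$. For fixed $\mu$ and $s\to\infty$, the two bounds show that
\[
\log c_\mu(s)=-(1+1/\mu)s^2/2+o(s^2).
\]
Thus every fixed $\mu$ is eventually beaten by $\mu+1$. \qed
\end{proof}

\section{Conclusion}

We have found the order of the noise-free growth rate for all $\mu$ and $\delta\ge0$, and its asymptotic value as $\delta\to\infty$ uniformly in $\mu$. The formula separates two effects: $c_\mu$ accounts for the randomness of a finite population, and $\lambda$ for the curvature of the Gaussian tail across that population. Without noise a single individual is optimal, but noise of standard deviation $1.08/\delta$ already makes a larger population strictly better when $\delta$ is large.

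We have not optimised the constant in the error term, and our results on noise require $\sigma\delta$ to be fixed. The optimal population size for constant $\sigma$ remains open, as does the unimodality in $\mu$ seen in the experiments of~\cite{LR}. It would also be interesting to apply Proposition~\ref{prop:sandwich} to other mutation distributions.

\end{document}
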